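# A Sharp Finite-Sample Characterization of Irrelevant Variables in Linear SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardin, Tsamardinos and Aliferis proved that a linear Support Vector Machine (SVM) gives zero weight to irrelevant variables in the sample limit. We prove a finite-sample form of their theorem that holds for every distribution. Let $\mathbf w_m^I$ be the weights of $d$ irrelevant variables after training on $m$ examples. We show that $\sum_m E|\mathbf w_m^I|^2/m$ is at most a constant times $\log(2d)$ times the optimal value of the sample limit problem. This holds for the hard margin and, uniformly in the penalty, for the soft margin. It needs no boundedness, moment or density assumption, and it does not involve the number of relevant variables. The factor $\log(2d)$ is of optimal order. When the irrelevant variables are symmetric, the optimal factor is exactly 1. For the hard margin we also determine exactly which sequences can be lower bounds for the expected irrelevant weight under a fixed distribution.

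## 1. Introduction

Feature selection aims to discard the variables that are not needed to predict a target $Y$. A widely used approach, of which Recursive Feature Elimination (Guyon et al., 2002) is the standard example, trains a linear SVM and discards the variables with small weights.

Hardin et al. (2004) gave this approach a theoretical basis. They call a set $I$ of variables *irrelevant* if $\mathbf X^I$ is independent of $(\mathbf X^R,Y)$, where $R$ contains the remaining variables. Their main theorem states that, for bounded inputs, the sample limit weight vector $\boldsymbol\omega$ of the hard or soft margin SVM satisfies $\boldsymbol\omega^I=0$. For the hard margin they also bound the weights $\mathbf w_m^I$ learned from $m$ examples by the distance $|\mathbf w_m-\boldsymbol\omega|$, and they bound that distance in terms of the unknown limiting margin.

This distance can tend to zero arbitrarily slowly (Section 5). It is therefore natural to ask *(a) whether the irrelevant weights obey a quantitative bound that holds for all distributions*, and *(b) how slowly they can vanish for a fixed distribution*. In this paper we answer (a) for both kinds of margin, with the optimal dependence on the number of irrelevant variables. We answer (b) exactly for the hard margin.

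The earlier results known to us are of three kinds.

- Sample limit statements analogous to that of Hardin et al. have been proved for kernel regression (Ancona & Stramaglia, 2005; Ruan et al., 2025).
- Rates are known under additional assumptions. For bounded inputs and a fixed penalty, stability arguments give the rate $m^{-1/2}$ for the soft margin weight vector without offset, with constants that grow with the penalty and the radius of the data (Steinwart & Christmann, 2008). Koo et al. (2008) prove asymptotic normality under density conditions. Montanari et al. (2023) bound individual maximum margin weights in high-dimensional models with sub-Gaussian features.
- Nagarajan et al. (2021) give deterministic bounds on the hard margin weight of one two-valued spurious variable. They compare the SVM with SVMs trained on subsamples without that variable. Our proofs start from a comparison of the same kind.

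None of these results gives a decay of the irrelevant weights that is uniform over distributions and penalties.

## 2. Preliminaries: Hard and Soft Margin SVMs

In this section we write the two SVMs in a common form and bound the variance of the weight vector.

Let $(\mathbf x_k,y_k)$, $k\ge1$, be independent copies of $(\mathbf X,Y)$, which has an arbitrary Borel distribution on $\mathbf R^N\times\{-1,1\}$. Fix $p\ge1$ and $C\in(0,\infty]$. Put $\ell(t)=[1-t]_+^p$ and $[m]=\{1,\dots,m\}$.

**F.1. Finite sample SVM on an index set $Q$.** Minimize
$$F_Q(\mathbf w,b):=|\mathbf w|^2+\frac C{|Q|}\sum_{k\in Q}\ell\big(y_k(\mathbf w\cdot\mathbf x_k+b)\big).$$

**L.1. Sample limit SVM.** Its optimal value is
$$F^*:=\inf_{\mathbf w,b}\ \Big\{|\mathbf w|^2+C\,E\,\ell\big(Y(\mathbf w\cdot\mathbf X+b)\big)\Big\}.$$

With the convention $\infty\cdot0=0$, the case $C=\infty$ is the hard margin SVM, for which we take $p=1$. We assume $F^*<\infty$ throughout. For $C<\infty$ this is automatic, because $F^*\le C$. For $C=\infty$ it means that $(\mathbf X,Y)$ is linearly separable, and then $F^*=4/\Delta^2$, where $\Delta$ is the gap between the classes.

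Problem F.1 almost surely has a minimizer, and its weight vector $\mathbf w_Q$ is unique. Since $F_Q-|\mathbf w|^2$ is convex,
$$F_Q(\mathbf w,b)\ge\min F_Q+|\mathbf w-\mathbf w_Q|^2\quad\text{for all }(\mathbf w,b).\tag{1}$$
We write $(\mathbf w_m,b_m)$ for a minimizer with $Q=[m]$, and set $G_m:=E\min F_{[m]}$.

**Lemma 1.** *(a) If $I$ is irrelevant, then imposing $\mathbf w^I=0$ in L.1 does not change $F^*$.*

*(b) We have $0=G_1\le G_2\le\dots\le F^*$ and $E|\mathbf w_m|^2\le F^*$. For $m\ge2$,*
$$E|\mathbf w_m-E\mathbf w_m|^2\le m\,(G_m-G_{m-1}).\tag{2}$$

Part (a) is essentially the argument of Hardin et al. The monotonicity of $G_m$ is a standard fact in stochastic programming (Mak et al., 1999). Inequality (2) combines its proof with the inequality of Efron and Stein (1981).

## 3. Treatment of Irrelevant Variables with Finite Samples

In this section we state the main result. The letter $K$ denotes an absolute constant, which may change between occurrences. All proofs are in Appendix A.

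**Theorem 1.** *Suppose $I$ is an irrelevant set of $d\ge1$ variables.*

*(a) For every $p\ge1$ and $C\in(0,\infty]$,*
$$\sum_{m=1}^\infty\frac{E|\mathbf w_m^I|^2}{m}\ \le\ K\,p\log(2pd)\,F^*.\tag{3}$$

*(b) If the distribution of $\mathbf X^I$ is symmetric about some point, then*
$$E|\mathbf w_m^I|^2\le m(G_m-G_{m-1})\ \ \text{for all }m\ge2,\qquad\text{and}\qquad\sum_{m=1}^\infty\frac{E|\mathbf w_m^I|^2}{m}\le F^*.\tag{4}$$

The irrelevant variables may depend on each other in any way. Since $\sum1/m$ diverges, (3) limits the number of scales of sample size at which they can carry appreciable weight.

**Corollary 1.** *For $\delta>0$, the sample sizes $m$ with $E|\mathbf w_m^I|^2>\delta F^*$ satisfy $\sum1/m\le Kp\log(2pd)/\delta$.*

In particular $\liminf_mE|\mathbf w_m^I|^2=0$. In the setting of Hardin et al. we have $\mathbf w_m\to\boldsymbol\omega$ almost surely, so Fatou's lemma gives $\boldsymbol\omega^I=0$. Thus Theorem 1 contains both parts of their theorem.

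Hardin et al. point out that their finite-sample bound involves the unknown gap $\Delta$. The first bound in (4) involves no sample limit quantity. It is the expectation of the leave-one-out statistic $\sum_{k\le m}(\min F_{[m]}-\min F_{[m]\setminus\{k\}})$.

Part (b) follows quickly from (2), because symmetry gives $E\mathbf w_m^I=0$. The difficulty in part (a) is that in general the irrelevant weights have a systematic bias. We control it by showing that the irrelevant variables lower the objective little more than the deletion of a random part of the sample would.

## 4. Irrelevant Variables That Receive Large Weights

In this section we show that the bias does occur, and that both parts of Theorem 1 are sharp.

**Theorem 2.** *Fix $p\ge1$ and $C\in(0,\infty]$.*

*(a) Let $d$ be sufficiently large and $n=\lfloor(d-1)^{1/17}\rfloor$. There are a finitely supported, linearly separable distribution, an irrelevant set $I$ of size $d$, and a variable $i\in I$ such that*
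$$E(w_m^i)^2\ge F^*/8>0\qquad\text{for all }n^7\le m\le n^8.$$
*The sum in (3) is then at least $F^*(\log d)/144$.*

*(b) The bound $F^*$ in (4) cannot be replaced by $\theta F^*$ for any constant $\theta<1$.*

So for each fixed $p$ and $C$, the supremum over distributions of $\sum_mE|\mathbf w_m^I|^2/(mF^*)$ grows exactly like $\log d$.

The example for (a) is as follows. Let $Y\in\{-1,1\}$, $S\in\{0,1\}$, $J$ and $J'$ be independent. Let $P(Y=1)=P(S=0)=n^{-3}$, and let $J,J'$ be uniform on $[n^{17}]$. With $\mathbf e_j$ the standard basis vectors, put
$$\mathbf X^R=\big(Y/2,\ 1_{\{Y=-1\}}\,n^3\mathbf e_J\big),\qquad \mathbf X^I=\big(S,\ S\,n^3\mathbf e_{J'}\big).\tag{5}$$

It is known that orthogonal coordinates make a hard margin SVM behave like a weighted soft margin SVM (see, e.g., Shamir, 2022). In (5) they concentrate the support vector coefficients of the positive class on $S=0$ and those of the negative class on $S=1$. As a result, $S$ receives asymptotically as much weight as the perfect predictor $Y/2$.

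Independence in Theorem 1 cannot be weakened to $E(\mathbf X^I\mid\mathbf X^R,Y)=0$, although by Jensen's inequality this condition suffices in the sample limit. To see this, let $X^R=Y$ be a uniform sign and let $X^I=Y\zeta$. Here $\zeta$ is independent of $Y$, equals $1$ with probability $1-\delta\ge1/2$, and equals $1-1/\delta$ otherwise. For $2\le m\le1/\delta$, with probability at least $1/8$ both labels occur and all $\zeta_k$ equal 1. The hard margin weight vector is then $(1/2,1/2)$. So $d=1$ and $F^*\le1$, while the sum in (3) is unbounded as $\delta\to0$.

## 5. Convergence Rates for a Fixed Distribution

In this section we determine how slowly the irrelevant weights of the hard margin SVM can vanish. For a fixed bounded distribution, the square in (3) can be removed at the cost of a constant that depends on the distribution. No further restriction holds.

**Theorem 3.** *Let $C=\infty$ and let $(a_m)$ be a sequence of nonnegative numbers. The following are equivalent.*

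*(i) There is a bounded, linearly separable distribution with an irrelevant set $I$ such that $E|\mathbf w_m^I|\ge a_m$ for all large $m$.*

*(ii) $\displaystyle\sum_{j\ge0}\ \max_{2^j\le m<2^{j+1}}a_m<\infty$.*

*When (ii) holds, one relevant and one irrelevant variable suffice in (i).*

For example, $E|\mathbf w_m^I|$ can stay above $(\log m)^{-1-\epsilon}$ for any $\epsilon>0$, but it cannot stay above $1/\log m$. It can also exceed any given null sequence at infinitely many $m$. Hence no universal rate holds at every sample size, and some averaging over $m$, as in (3), is unavoidable.

The distributions that we use for (i) have the form
$$X^R=Y\,t_J,\qquad X^I=Z.\tag{6}$$
Here $Y$ and $Z$ are uniform signs, $P(J=j)=2^{-j}$ for $j\ge1$, the three are independent, and $t_j$ decreases to 1.

These distributions also show that the full weight vector obeys no restriction like (ii). We have $\boldsymbol\omega=(1,0)$. With probability at least $1/2$, all $m$ sampled values of $J$ are at most $j=\lceil\log_2m\rceil+1$, and then $|\mathbf w_m|\le1/t_j$. Therefore $E|\mathbf w_m-\boldsymbol\omega|\ge(1-1/t_j)/2$ for every $m$, and this can decay as slowly as we wish. Consequently, Theorems 1 and 3 cannot be obtained by bounding $|\mathbf w_m-\boldsymbol\omega|$.

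## 6. Conclusions and Open Problems

We have given a distribution-free, finite-sample form of the theorem that linear SVMs ignore irrelevant variables. Summed over the scales of the sample size, their expected squared weight is at most of order $F^*\log(2d)$, and this order is attained. For feature selection, Theorem 2 shows that a high rank that is stable across independent samples, and across a wide range of sample sizes, need not indicate relevance.

Our bounds are worst-case statements. For a fixed soft margin problem that satisfies the assumptions of Koo et al. (2008) or Steinwart and Christmann (2008), their rates are better for large $m$. Our results also concern weights rather than classification error, for which Hanneke and Kontorovich (2026) give sharp hard margin bounds.

We have not determined the optimal dependence on $p$ in (3). It would also be interesting to know whether $\log(2d)$ can be removed when the irrelevant variables are mutually independent but not symmetric.

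## References

Ancona, N., & Stramaglia, S. (2005). An invariance property of kernel based predictors. arXiv:cond-mat/0502511.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM, 36*, 929–965.

Bollobás, B., & Thomason, A. (1987). Threshold functions. *Combinatorica, 7*, 35–38.

Braverman, M., Kol, G., Moran, S., & Saxena, R. R. (2019). Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547.

Efron, B., & Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics, 9*, 586–596.

Guyon, I., Weston, J., Barnhill, S., & Vapnik, V. (2002). Gene selection for cancer classification using support vector machines. *Machine Learning, 46*, 389–422.

Hanneke, S., & Kontorovich, A. (2026). Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.

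Hardin, D., Tsamardinos, I., & Aliferis, C. F. (2004). A theoretical characterization of linear SVM-based feature selection. *International Conference on Machine Learning*.

Koo, J.-Y., Lee, Y., Kim, Y., & Park, C. (2008). A Bahadur representation of the linear support vector machine. *Journal of Machine Learning Research, 9*, 1343–1368.

Mak, W.-K., Morton, D. P., & Wood, R. K. (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters, 24*, 47–56.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory, 32*, 445–446.

Montanari, A., Ruan, F., Saeed, B., & Sohn, Y. (2023). Universality of max-margin classifiers. arXiv:2310.00176.

Nagarajan, V., Andreassen, A., & Neyshabur, B. (2021). Understanding the failure modes of out-of-distribution generalization. *International Conference on Learning Representations*.

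Ruan, F., Liu, K., & Jordan, M. I. (2025). A compositional kernel model for feature learning. arXiv:2509.14158.

Shamir, O. (2022). The implicit bias of benign overfitting. arXiv:2201.11489.

Steinwart, I., & Christmann, A. (2008). *Support vector machines*. Springer.

## A. Proofs

Write $r_k=\mathbf x_k^R$, $z_k=\mathbf x_k^I\in\mathbf R^d$ and $\mathbf w=(v,u)$, so that $u_m=\mathbf w_m^I$. Let $\nu$ be the law of $\mathbf X^I$. We call $(r_k,y_k)_k$ the *reduced data*. For a finite index set $A$ and $c\in(0,\infty]$, put
$$V_c(A):=\min_{v,b}\Big\{|v|^2+c\sum_{k\in A}\ell\big(y_k(v\cdot r_k+b)\big)\Big\}.$$
This is nondecreasing in $A$ and in $c$. Let $G_m^R:=EV_{C/m}([m])$ and $G_0^R:=0$.

A *Bernoulli($\rho$) set* contains each index independently with probability $\rho$. Minimizers, multipliers and quantiles are chosen measurably, and we enlarge the probability space when extra randomness is needed.

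**Proof of Lemma 1.** (a) By independence and Tonelli's theorem, the objective of L.1 at $(v,u,b)$ equals $|u|^2$ plus the $\nu$-average over $z$ of its value at $(v,0,b+u\cdot z)$.

(b) Clearly $G_1=0$ and $E|\mathbf w_m|^2\le G_m\le\inf_{\mathbf w,b}EF_{[m]}(\mathbf w,b)=F^*$. Evaluate the identity $mF_{[m]}=\sum_kF_{[m]\setminus\{k\}}$ at $(\mathbf w_m,b_m)$, apply (1) to each term, and take expectations. This gives
$$\sum_{k\le m}E|\mathbf w_m-\mathbf w_{[m]\setminus\{k\}}|^2\le m(G_m-G_{m-1}).$$
The Efron–Stein inequality states that $\operatorname{Var}f\le\sum_kE(f-f_k)^2$ whenever $f_k$ does not depend on the $k$th observation. Applying it to each coordinate gives (2). □

Lemma 1 applied to the reduced data shows that $G^R_m$ is nondecreasing and at most $F^*$.

**Proof of Theorem 1 part (b).** Let $z_0$ be the center of symmetry. Replacing every $z_k$ by $2z_0-z_k$ preserves the law of the sample. It sends the minimizer $(v,u,b)$ to $(v,-u,b+2u\cdot z_0)$. Hence $Eu_m=0$, and (2) gives the first bound. The second follows by summation, since $u_1=0$. □

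The proof of part (a) uses four lemmas. In the first, a *halfspace* is a set $\{h\ge0\}$ or $\{h>0\}$ with $h$ affine and possibly constant. The lemma is a weak form of the container lemma of Braverman et al. (2019). We repeat their argument because we need it for arbitrary measures.

**Lemma 2.** *For $0<\eta\le1/2$ there is a finite family $\mathcal B$ of Borel subsets of $\mathbf R^d$ with $\log|\mathcal B|\le Kd^2\log(2d/\eta)$, such that every halfspace $H$ contains some $H^\circ\in\mathcal B$ with $\nu(H\setminus H^\circ)\le\eta$.*

*Proof.* For affine functions $g_0,\dots,g_d$, let
$$B(g)=\{\text{all }g_i\ge0\},\qquad B'(g)=B(g)\cap\{\text{some }g_i>0\}.$$
Consider all sets $\{h\ge0\}\setminus B(g)$ and $\{h>0\}\setminus B'(g)$. They are determined by the signs of $d+2$ affine functions. By Sauer's lemma they have at most $2(n+1)^{2(d+1)(d+2)}$ traces on $n$ points, so their VC dimension is at most $Kd^3$.

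The $\epsilon$-net theorem (Blumer et al., 1989) gives a set $U$ of at most $Kd^3\eta^{-1}\log(2/\eta)$ points that meets each of these sets whose measure exceeds $\eta$. Add $d+1$ affinely independent points to $U$. Let $\Gamma$ consist of $0$ and of the nonzero affine functions that vanish at $d$ affinely independent points of $U$, taken up to positive scaling. Then $|\Gamma|\le2|U|^d+1$. Let $\mathcal B$ consist of all $B(g)$ and $B'(g)$ with $g_0,\dots,g_d\in\Gamma$. This family has the required size.

Given $h$, consider the affine functions that are nonnegative on $U\cap\{h\ge0\}$ and nonpositive on $U\cap\{h\le0\}$. They form a pointed polyhedral cone that contains $h$, and its extreme rays are generated by members of $\Gamma$. By Carathéodory's theorem, $h=\sum_{i=0}^d\lambda_ig_i$ with all $\lambda_i>0$ and with $g_i\in\Gamma$ in this cone. Hence $B(g)\subseteq\{h\ge0\}$ and $B'(g)\subseteq\{h>0\}$. Both differences miss $U$, so each has measure at most $\eta$. □

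The next lemma adapts the threshold argument of Bollobás and Thomason (1987).

**Lemma 3.** *Let $\varphi(A)\in[0,T]$ be a symmetric measurable function of $(r_k,y_k)_{k\in A}$ that does not decrease when points are added. Let $\mathcal P$ be a family of $M$ pairs $B=(B_+,B_-)$ of Borel sets with $\nu(B_\pm)\ge\rho>0$. Put*
$$A_m(B)=\{k\le m:z_k\in B_{y_k}\},\qquad\gamma_m=E\Big[\varphi([m])-\min_{B\in\mathcal P}\varphi(A_m(B))\Big],$$
*and $\Lambda=4\log(2M)/\rho$. Then*
$$\sum_m\frac{\gamma_m}m\le\sum_{j\ge0}\ \max_{2^j\le m<2^{j+1}}\gamma_m\le T(\log_2\Lambda+7).$$

*Proof.* The first inequality is immediate. We have $\gamma_m=\int_0^T\pi_m(t)\,dt$, where
$$\pi_m(t)=P\Big(\min_B\varphi(A_m(B))\le t<\varphi([m])\Big).$$
Fix $t$ and let $q_m=P(\varphi([m])\le t)$. This sequence is nonincreasing, and splitting the sample into independent blocks gives $q_{im}\le q_m^i$. If $q_m=1$ for all $m\ge1$, then all $\pi_m$ vanish. Otherwise let $n\ge1$ be the least integer with $q_n\le1/2$.

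For $m<n$, put $i=\lfloor(n-1)/m\rfloor\ge n/(2m)$. Then $q_m^i\ge q_{im}>1/2$. Hence $\pi_m\le1-q_m\le(\log2)/i\le2m/n$.

Given the reduced data, $A_m(B)$ contains the indices independently, each with probability at least $\rho$. It can therefore be thinned to a Bernoulli($\rho$) set that is independent of the reduced data. Since $q_i\le2^{1-i/n}$ for all $i\ge0$, a union bound gives
$$\pi_m\le2M\big(1-\rho(1-2^{-1/n})\big)^m\le2Me^{-\rho m/(2n)}.$$
For $m\ge\Lambda n$ this is at most $2^{-m/(\Lambda n)}\le\Lambda n/m$.

Thus $\pi_m\le\min\{2m/n,\ 1,\ \Lambda n/m\}$ for all $m$. The dyadic maxima of this bound sum to at most $\log_2\Lambda+7$. Integrating over $t$ finishes the proof. □

The next lemma shows that, once a small fraction of each class is deleted, the irrelevant variables give the soft margin SVM almost no advantage. Set $\varepsilon_0=1/(K_0pd^2)$, where $K_0$ is a sufficiently large absolute constant.

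**Lemma 4.** *Let $0<\varepsilon\le\varepsilon_0$. Attach to each observation an independent coin $\tau_k\in\{0,1\}$ with mean $\varepsilon$, and let $\tilde\nu$ be the law of $(z_k,\tau_k)$. To each $u\in\mathbf R^d$ one can assign a pair $B(u)=(B_+(u),B_-(u))$ of Borel subsets of $\mathbf R^d\times\{0,1\}$ with the following properties.*

*(a) We have $\tilde\nu(B_\pm(u))\ge1-3\varepsilon$, and the number $M$ of distinct pairs satisfies $\log M\le Kd^2\log(1/\varepsilon)$.*

*(b) Fix a finite index set $Q$ and $0<c<\infty$, and put $Q(u)=\{k\in Q:(z_k,\tau_k)\in B_{y_k}(u)\}$. With probability at least $7/8$, for all $(v,u,b)$ simultaneously,*
$$|v|^2+c\sum_{k\in Q}\ell\big(y_k(v\cdot r_k+u\cdot z_k+b)\big)\ \ge\ V_c(Q(u))-c\,\varepsilon^{-6p}.\tag{7}$$

*Proof.* (a) Apply Lemma 2 with $\eta=\varepsilon^2/6$, so that $\log|\mathcal B|\le Kd^2\log(1/\varepsilon)$. Given $u$, let $s(z)=u\cdot z$. Choose quantiles $\alpha\le\beta$ with
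$$\nu(s<\alpha)\le\varepsilon\le\nu(s\le\alpha),\qquad\nu(s>\beta)\le\varepsilon\le\nu(s\ge\beta).$$
Define
$$B_+=\big(\{s\le\beta\}^\circ\times\{0\}\big)\cup\big(\{s<\beta\}^\circ\times\{1\}\big),$$
$$B_-=\big(\{s\ge\alpha\}^\circ\times\{0\}\big)\cup\big(\{s>\alpha\}^\circ\times\{1\}\big).$$
There are at most $|\mathcal B|^4$ such pairs.

Without the approximations $^\circ$, the complement of $B_+$ would have mass $(1-\varepsilon)\nu(s>\beta)+\varepsilon\nu(s\ge\beta)$, which lies in $[\varepsilon^2,2\varepsilon]$. The approximations remove at most $\eta$ more. The same holds for $B_-$. Hence $1-3\varepsilon\le\tilde\nu(B_\pm)\le1-6\eta$, which proves (a).

(b) We identify a set $H\subseteq\mathbf R^d$ with $H\times\{0,1\}$. For $\alpha\le\theta<\beta$ we have
$$\tilde\nu(\{s\le\theta\}^\circ\cap B_+)\ge\nu(s\le\theta)-2\eta,\qquad\tilde\nu(\{s>\theta\}^\circ\cap B_-)\ge\nu(s>\theta)-2\eta.$$
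Therefore
$$\tilde\nu(\{s\le\theta\}^\circ\mid B_+)+\tilde\nu(\{s>\theta\}^\circ\mid B_-)\ge\frac{1-4\eta}{1-6\eta}\ge1+2\eta.\tag{8}$$

Fix one of the $M$ pairs $B$. Let $A\subseteq Q$ be the set of indices that it retains, and let $V=V_c(A)$. If $V\le c\varepsilon^{-6p}$, then (7) is trivial for every $u$ with $B(u)=B$. So suppose $V>c\varepsilon^{-6p}$.

Let $(\bar v,\bar b)$ attain $V$, and put $t_k=y_k(\bar v\cdot r_k+\bar b)$ and $\xi_k=[1-t_k]_+$. Optimality gives multipliers $a_k\ge0$, $k\in A$, with
$$-a_k\in c\,\partial\ell(t_k),\qquad\sum_Aa_ky_kr_k=2\bar v,\qquad\sum_Aa_ky_k=0.$$
We choose them as functions of $A$ and the reduced data. By the subgradient inequality, the left side of (7) is at least
$$V-\sum_Aa_ky_k\,u\cdot z_k.\tag{9}$$

We have $\sum a_kt_k=2|\bar v|^2$ and $a_k(1-t_k)=pc\,\xi_k^p$, so $\sum a_k\ge V$. Since $c\,\xi_k^p\le V$, we also have $a_k\le pc(V/c)^{1-1/p}\le pV\varepsilon^6$. Thus the numbers $\lambda_k=2a_k/\sum_ia_i$ sum to 1 within each class and are at most $2p\varepsilon^6$. Let $\lambda_\pm$ be the probability measure that puts mass $\lambda_k$ at $z_k$ for each $k\in A$ with $y_k=\pm1$.

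Given $A$ and the reduced data, the points $(z_k,\tau_k)$, $k\in A$, are independent with laws $\tilde\nu(\cdot\mid B_{y_k})$. For $H\in\mathcal B$ and either sign, Hoeffding's inequality shows that
$$\lambda_\pm(H)\ge\tilde\nu(H\mid B_\pm)-\eta\tag{10}$$
fails with probability at most $\exp(-1/(36p\varepsilon^2))$. There are at most $2|\mathcal B|^5\le\exp(Kd^2/\varepsilon)$ choices of pair, set and sign. If $K_0$ is large, then with probability at least $7/8$, (10) holds for all those choices for which $V>c\varepsilon^{-6p}$.

On this event take any $u$ with $B(u)=B$. We claim that $\lambda_+(s\le\theta)+\lambda_-(s>\theta)\ge1$ for every real $\theta$. For $\alpha\le\theta<\beta$ this follows from (8) and (10). For $\theta\ge\beta$ the first term is 1, and for $\theta<\alpha$ the second term is 1.

So $s$ is stochastically no larger under $\lambda_+$ than under $\lambda_-$, which gives $\sum_Aa_ky_ks(z_k)\le0$. Now (9) implies (7). □

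The deleted set will depend on the data through $u_m$. The last lemma covers it, up to a few points, by a set that is independent of the reduced data. The proof is a sequential coupling in the manner of Marton (1986).

**Lemma 5.** *Let $D_1,\dots,D_M$ be random subsets of $[m]$. Suppose that, given the reduced data, each $D_j$ contains the indices independently with probabilities at most $\delta$. Let $D$ be any random set that always equals one of the $D_j$, and let $e\delta<\delta'\le1$. Then there is a Bernoulli($\delta'$) set $D'$, independent of the reduced data, with*
$$E|D\setminus D'|\le\frac{\log M}{\log(\delta'/(e\delta))}.$$

*Proof.* Condition on the reduced data. By randomly enlarging each $D_j$, and $D$ with it, we may assume that each $D_j$ has the Bernoulli($\delta$) law $\mu$. Then $P(D=A)\le M\mu(A)$ for every $A\subseteq[m]$. So the law of $D$ has relative entropy at most $\log M$ with respect to $\mu$.

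Put $p_k=P(k\in D\mid D\cap[k-1])$. The chain rule gives $\sum_kE\,\mathrm{kl}(p_k,\delta)\le\log M$, where $\mathrm{kl}$ is the binary relative entropy. Since $\mathrm{kl}(q,\delta)\ge\max\{0,\ q\log(q/(e\delta))\}$,
$$\sum_kE\big[p_k1_{\{p_k>\delta'\}}\big]\le\frac{\log M}{\log(\delta'/(e\delta))}.$$

Using fresh randomness, draw $U_k$ uniformly from $[0,p_k]$ if $k\in D$, and from $(p_k,1]$ otherwise. Given $D\cap[k-1]$ and $U_1,\dots,U_{k-1}$, the variable $U_k$ is uniform on $[0,1]$. So $D'=\{k:U_k\le\delta'\}$ is a Bernoulli($\delta'$) set, whatever the reduced data are. Finally,
$$P(k\in D\setminus D')=E[p_k-\delta']_+\le E\big[p_k1_{\{p_k>\delta'\}}\big].\qquad\square$$

**Proof of Theorem 1 part (a).** By Lemma 1 we may assume $F^*>0$. Put $T=4F^*$ and $m_0=C/T\in[1/4,\infty]$.

Let $\sigma_m^2=E|u_m-Eu_m|^2$, and let $\mathcal E_m$ be any event of probability at least $3/4$. Integrating $|Eu_m|^2\le2|u_m|^2+2|u_m-Eu_m|^2$ over $\mathcal E_m$ gives
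$$E|u_m|^2\le3E\big[|u_m|^21_{\mathcal E_m}\big]+4\sigma_m^2.$$
By (2), $\sum_m\sigma_m^2/m\le F^*$. It therefore suffices to choose the events so that
$$\sum_m\frac1mE\big[|u_m|^21_{\mathcal E_m}\big]\le Kp\log(2pd)F^*.\tag{11}$$
We treat three ranges of $m$. For the hard margin only the first occurs.

*Small samples: $m\le m_0$.* Let $c=C/m$ and $\mathcal E_m=\{V_c([m])\le T\}$. By Markov's inequality, $P(\mathcal E_m)\ge3/4$. Take $\mathcal B$ from Lemma 2 with $\eta=1/4$. Let $\mathcal P$ consist of all pairs of members of $\mathcal B$ that have measure at least $1/4$.

Let $\theta$ be a median of $z\mapsto u_m\cdot z$ under $\nu$. The pair
$$B=\big(\{u_m\cdot z\le\theta\}^\circ,\ \{u_m\cdot z\ge\theta\}^\circ\big)$$
belongs to $\mathcal P$. For $k\in A:=A_m(B)$ we have
$$y_k(v_m\cdot r_k+b_m+\theta)\ge y_k(v_m\cdot r_k+u_m\cdot z_k+b_m).$$
Hence $V_c(A)\le\min F_{[m]}$. Applying (1) at the minimizer that defines $V_c([m])$, whose irrelevant weights are zero, gives
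$$|u_m|^2\le V_c([m])-\min F_{[m]}\le V_c([m])-V_c(A).$$

Let $\varphi=\min(V_\infty,T)$ and $\delta_m=(T/c)^{1/p}=(m/m_0)^{1/p}\le1$. On $\mathcal E_m$ we have $V_c([m])\le\varphi([m])$ and $V_c(A)\le T$. So every slack of the minimizer that defines $V_c(A)$ is at most $\delta_m$. If $\delta_m<1$, dividing that minimizer by $1-\delta_m$ gives a separator of $A$. Thus
$$V_c(A)\ge(1-\delta_m)^2\varphi(A)\ge\varphi(A)-2\delta_mT,$$
which also holds trivially when $\delta_m=1$.

Therefore $E[|u_m|^21_{\mathcal E_m}]\le\gamma_m+2\delta_mT$, with $\gamma_m$ as in Lemma 3. Here $\rho=1/4$ and $\log M\le Kd^2\log(2d)$, so $\log_2\Lambda\le K\log(2d)$. Also $\sum_{m\le m_0}\delta_m/m\le p$. This range contributes at most $K(p+\log(2d))F^*$ to (11).

*Large samples.* Now let $C<\infty$. Let $L=K_1d^2$, where $K_1$ is a large absolute integer, and let $n_0=m_0\varepsilon_0^{-(6p+1)}\ge1$. Consider the $m$ for which $n:=\lfloor m/L\rfloor\ge n_0$. Put
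$$c=C/n,\qquad\varepsilon=(m_0/n)^{1/(6p+1)}\le\varepsilon_0,$$
so that $c\,\varepsilon^{-6p}=\varepsilon T$.

With the pairs of Lemma 4, let
$$D=\{k\le m:(z_k,\tau_k)\notin B_{y_k}(u_m)\}.$$
Apply Lemma 5 with one set $D_j$ for each of the $M$ pairs, and with $\delta=3\varepsilon$ and $\delta'=\sqrt\varepsilon$. For large $K_0$ we have $\log(\delta'/(e\delta))\ge\frac14\log(1/\varepsilon)$. We obtain a Bernoulli($\sqrt\varepsilon$) set $D'$, independent of the reduced data, with $E|D\setminus D'|\le Kd^2$. We choose $K_1$ so that this bound is at most $L/8$.

Let $Q$ be a uniformly random $n$-element subset of $[m]$, independent of everything else. It meets $D\setminus D'$ with probability at most $(n/m)L/8\le1/8$. Let $\mathcal E_m$ be the event that $Q$ misses $D\setminus D'$ and that (7) holds for $Q$. Then $P(\mathcal E_m)\ge3/4$.

On $\mathcal E_m$ we have $Q(u_m)=Q\setminus D\supseteq Q\setminus D'$. So (7) gives
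$$F_Q(\mathbf w_m,b_m)\ge|u_m|^2+V_c(Q\setminus D')-\varepsilon T.$$
Since $\min F_Q\le V_c(Q)$, it follows that on $\mathcal E_m$
$$|u_m|^2\le\big[F_Q(\mathbf w_m,b_m)-\min F_Q\big]+\big[V_c(Q)-V_c(Q\setminus D')\big]+\varepsilon T.\tag{12}$$

Both brackets are nonnegative on the whole probability space, so we may bound their integrals over $\mathcal E_m$ by their expectations. The average of $F_Q$ over $Q$ is $F_{[m]}$. Hence the first bracket has expectation $G_m-G_n$.

For the second bracket, $EV_c(Q)=G_n^R$. The set $Q\setminus D'$ is independent of the reduced data. Its size $n'$ satisfies $E(1-n'/n)=\sqrt\varepsilon$, and so $P(n'<n/2)\le2\sqrt\varepsilon$. Since $V_{C/n}\ge(n'/n)V_{C/n'}$ for $n'\ge1$,
$$EV_c(Q\setminus D')\ge E\big[(n'/n)G^R_{n'}\big]\ge G^R_{\lceil n/2\rceil}-3\sqrt\varepsilon\,F^*.$$

The $m$ that share a value of $n$ satisfy $m\le2Ln$ and $\sum1/m\le1/n$. By (12), this range contributes to (11) at most
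$$\sum_{n\ge n_0}\frac1n\Big[(G_{2Ln}-G_n)+\big(G_n^R-G^R_{\lceil n/2\rceil}\big)+7F^*(m_0/n)^{1/(12p+2)}\Big].$$
We bound the three parts in turn.

- An increment $G_j-G_{j-1}$ occurs only for $j/(2L)\le n<j$, so its total coefficient is at most $1+\log(2L)$.
- An increment $G_j^R-G_{j-1}^R$ occurs only for $j\le n<2j$, so its total coefficient is at most 1.
- The last terms sum to at most $7(12p+3)F^*$.

Both $G$ and $G^R$ are nondecreasing with values in $[0,F^*]$. Hence this range also contributes at most $K(p+\log(2d))F^*$.

*Intermediate samples.* The remaining $m$ satisfy $m_0<m<2Ln_0$. Take $\mathcal E_m$ to be the whole space and use $E|u_m|^2\le F^*$. The contribution is at most
$$F^*\Big(1+\log\big(2L\varepsilon_0^{-(6p+1)}\big)\Big)\le Kp\log(2pd)F^*.$$
This proves (11) and completes the proof. □

**Proof of Theorem 2.** We first take $C=\infty$. When both labels occur, $\mathbf w_m=2\mathbf h/|\mathbf h|^2$, where $\mathbf h$ is the shortest vector obtained by subtracting a convex combination of the negative points from a convex combination of the positive points (see Hardin et al., 2004, proof of Lemma 2).

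(a) Use the distribution (5), adding identically zero variables to make $|I|=d$. The first relevant variable shows that $F^*\le4$. Uniformly over $n^7\le m\le n^8$, the following hold with probability $1-O(1/n)$.

- The $J_k$ are distinct and the $J'_k$ are distinct. This fails with probability at most $m^2/n^{17}$.
- Some positive point has $S=0$. This fails with probability at most $e^{-n}$.
- At most $2n^5$ points are positive, and at most $2n^5$ points have $S=0$. This follows from Chebyshev's inequality.

For large $n$, at least $n^7/2$ negative points then have $S=1$. Subtracting their average from a positive point with $S=0$ shows that
$$|\mathbf h|^2\le2+\frac{2n^6}{n^7/2}=2+\frac4n.$$

In a representation of $\mathbf h$, let $\alpha$ be the mass on positive points with $S=1$, and let $\beta$ be the mass on negative points with $S=0$. Each of these points has a coordinate equal to $n^3$ that vanishes at all other sample points. By the Cauchy–Schwarz inequality, $|\mathbf h|^2\ge n^6(\alpha^2+\beta^2)/(2n^5)$. Hence $\alpha+\beta=O(n^{-1/2})$.

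The $S$-coordinate of $\mathbf h$ is $\alpha+\beta-1$. So the weight of $S$ has absolute value at least $1-O(n^{-1/2})$, and its expected square exceeds $1/2\ge F^*/8$ for large $n$. Finally, $\sum_{n^7\le m\le n^8}1/m\ge\log n\ge(\log d)/18$ for large $d$.

(b) Let $X^R=Y$ be a uniform sign, and let $\mathbf X^I$ be independent of $Y$ and uniform on $\{\pm s\mathbf e_j:j\le d\}$. Then $F^*\le1$. Let $m_\pm$ be the class sizes, and put $\kappa_m=4m_+m_-/(ms^2)$.

If the sampled coordinates $j$ are distinct, then $\mathbf h$ is the difference of the class means, and $|\mathbf h^I|^2=4/\kappa_m$. Therefore
$$|u_m|^2=\frac{\kappa_m}{(1+\kappa_m)^2}.$$
This formula also holds when a class is empty. For fixed $m$, the coordinates are distinct with probability tending to 1 as $d\to\infty$. For $m=\lceil ts^2\rceil$, we have $\kappa_m\to t$ in probability as $s\to\infty$. Fatou's lemma now gives
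$$\liminf_{s\to\infty}\ \liminf_{d\to\infty}\ \sum_m\frac{E|u_m|^2}m\ \ge\ \int_0^\infty\frac{dt}{(1+t)^2}=1.$$

It remains to treat finite $C$. Each claim above is witnessed by a strict inequality for one finitely supported separable distribution and finitely many $m$. On a fixed separable sample, the soft margin weight vector is no longer than the hard margin one, and its slacks tend to zero as $C\to\infty$. Rescaling it to a separator and applying (1) shows that it converges to the hard margin weight vector. Moreover, $F^*$ is at most its hard margin value. So the strict inequalities persist for large finite $C$.

Replacing $(\mathbf X,C)$ by $(\lambda\mathbf X,C/\lambda^2)$ divides $F^*$ and all squared weights by $\lambda^2$. This gives the result for any prescribed $C$. □

**Proof of Theorem 3.** *(i) implies (ii).* Let $W$ be the span of the differences of points in the support of $\nu$. A component of $u_m$ orthogonal to $W$ could be absorbed into the offset, so $u_m\in W$. We may assume $W\ne\{0\}$.

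For each unit vector $e\in W$ there are support points $z_+,z_-$ with $e\cdot(z_--z_+)>0$. This inequality holds uniformly on small neighborhoods of $e$, $z_+$ and $z_-$. By compactness of the unit sphere of $W$, there are $\kappa>0$ and a finite family $\mathcal P$ of pairs of balls of positive measure with the following property. For each $u\in W$, some pair in $\mathcal P$ and some $\theta$ satisfy
$$u\cdot z\le\theta-\kappa|u|\ \text{ on }B_+,\qquad u\cdot z\ge\theta+\kappa|u|\ \text{ on }B_-.$$

Let $\varphi=\min(V_\infty,F^*)^{1/2}$. By Lemma 1(a), $\varphi=V_\infty^{1/2}$ almost surely. Choose $B$ and $\theta$ for $u=u_m$, and let $A=A_m(B)$. Then $y_k(v_m\cdot r_k+b_m+\theta)\ge1+\kappa|u_m|$ for $k\in A$. Hence
$$(1+\kappa|u_m|)\,\varphi(A)\le|\mathbf w_m|\le\varphi([m]).$$

Let $\Delta_0$ be the diameter of the support of $\mathbf X$. If $A$ contains both labels, then $\varphi(A)\ge2/\Delta_0$. Otherwise $\varphi(A)=0$, and we use $|u_m|\le\varphi([m])$. In both cases
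$$|u_m|\le\max\{1,\ \Delta_0/(2\kappa)\}\,\big(\varphi([m])-\varphi(A)\big).$$
By Lemma 3, the dyadic maxima of $E|u_m|$ are summable. This gives (ii).

*(ii) implies (i).* Put $\delta_j=2^{14}\max_{2^j\le m<2^{j+1}}a_m$ for $j\ge j_0$, and $\delta_j=0$ for $j<j_0$. Choose $j_0\ge1$ so that $\sum_j\delta_j\le1$. Use the distribution (6) with $t_j=1+\sum_{i\ge j}\delta_i$.

Let $j\ge j_0$ and $2^j\le m<2^{j+1}$. Consider the event that exactly two observations have $J>j$, and that their values of $(Y,Z,J)$ are $(1,1,j+1)$ and $(-1,-1,j+1)$. Its probability is
$$m(m-1)\,2^{-2j-6}\,(1-2^{-j})^{m-2}\ge2^{-11}.$$

Write $t=t_{j+1}$ and $\delta=\delta_j$, so that $t+\delta=t_j\le2$. On this event, adding the constraints of the two observations gives $tv_m+u_m\ge1$. All other observations have $t_J\ge t+\delta$. So the weight vector $(1,\delta/2)/(t+\delta/2)$ with zero offset is feasible, and
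$$v_m\le|\mathbf w_m|\le\frac{1+\delta^2/8}{t+\delta/2}.$$
It follows that
$$u_m\ge1-tv_m\ge\frac{\delta/2-t\delta^2/8}{t+\delta/2}\ge\frac\delta8.$$
Therefore $E|u_m|\ge2^{-14}\delta_j\ge a_m$. □
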